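# Min Sum Search below the Concatenation Bound: Minimum Latency, Min Sum Set Cover and Online Learning

Claude

*Autonomous unpublished manuscript*

A searcher opens boxes one after another until it finds a prize, and wants an order of small expected cost. When the boxes lie in a metric space and the searcher pays for travel, this single-prize version of Pandora's Box is the Minimum Latency problem. Its best known approximation factor has been 3.59 since 2003. The same method, concatenating solutions of geometrically growing size, gives 1.796 for Min Sum Set Cover on set systems where maximum coverage is tractable.

We improve both bounds with one new rounding scheme. We give a deterministic 3.49-approximation for Minimum Latency in every metric, and a randomized 1.745-approximation for Min Sum Set Cover with a coverage oracle. The second result covers sum coloring of interval graphs. Both factors are also achieved by efficient online learners when an adversary chooses the scenarios.

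## 1 Introduction

Gergatsouli and Tzamos [GT22] showed that a good order for opening boxes can be learned online. They run a no-regret algorithm on a convex relaxation and round its solution without looking at the next scenario. The online guarantee is therefore as good as the rounding. For unrestricted Min Sum Set Cover (MSSC) the best efficient factor is 4, unless P = NP [FLT04]. This factor has now also been reached offline for correlated Pandora's Box [BHZ25] and for generalized MSSC [SXZ26].

Much less is known about search problems with enough structure to escape this hardness. The central example has a single prize and a searcher who travels between boxes [BCC+94, KPY96]. Another is MSSC when the best $k$ boxes can be found for every $k$.

The best known algorithms for both have the same design. For budgets growing by a factor $c$, they find a solution that covers as much as the corresponding *prefix* of the optimal order, and they run these solutions in sequence. The resulting factor is
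$$\min_{c>1}\frac{c+1}{\ln c}=3.591\ldots$$
with travel [GK98, CGRT03], and half of that without travel [HKS03]. We call this the *concatenation bound*, and we show that it can be beaten.

### 1.1 Our Results

Throughout, let
$$\rho=\frac{23}{6\ln 3}=3.4892\ldots$$
Our approach has three steps.

1. We use a relaxation that constrains every *window* of consecutive positions in the order, and not just the prefixes.
2. We draw a random sequence of overlapping windows, in which every second window omits the beginning of the order.
3. We round each window independently and concatenate the results.

This gives the following polynomial-time algorithms.

- A deterministic **$(\rho+\varepsilon)$-approximation for Minimum Latency**, with arbitrary weights and opening costs (Section 4). For small $\varepsilon$ the factor is below 3.49.
- A randomized **$\rho/2$-approximation for MSSC with a coverage oracle**, where $\rho/2<1.745$ (Section 3.1).
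- **Approximate no-regret algorithms** with the same two factors (Section 5).

Omitting the beginning makes a window cheaper. It hurts a scenario that the fractional solution covers partly early and partly late. Such a scenario, however, has already had several independent chances to be covered. We choose the windows so that these extra chances pay for the damage, for every scenario separately.

We do not claim that $\rho$ is optimal. The running time for Minimum Latency is a polynomial of very large degree.

### 1.2 Comparison with Previous Work

The first constant factor for Minimum Latency is due to Blum et al. [BCC+94]. Goemans and Kleinberg [GK98] proved the concatenation bound, which they multiplied by the loss of a tree subroutine. Archer, Levin and Williamson [ALW08] obtained 7.18. Chaudhuri, Godfrey, Rao and Talwar [CGRT03] removed the loss of the subroutine and reached 3.59.

For sum coloring, the factor 1.796 is due to Halldórsson, Kortsarz and Shachnai [HKS03]. DeHaan and Friggstad [DF23] extended it, up to $\varepsilon$, to chordal graphs. To our knowledge, neither 3.59 for general metrics nor 1.796 for interval graphs had been improved.

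We use several known ideas.

- Geometric budgets with a random offset, and traversing a tour in a random direction, go back to [GK98].
- Sampling one solution per budget from a configuration LP appears in [CS11, PS15, DF23]. Multiplying failure probabilities across rounds is standard for MSSC [FLT04, BBFT21].
- Our reduction to a constant number of time scales follows Sitters [Sit21], who builds on [ABC+99].

The new parts are the window relaxation, the random schedule of Section 3, and its analysis.

### 1.3 Related Work

Pandora's Box was introduced by Weitzman [Wei79], and its correlated version by Chawla et al. [CGT+20]. Online learning of search orders is studied in [FLPS20, GT22], without travel costs. Minimum Latency has approximation schemes on trees and in the Euclidean plane [Sit21]. Kakade, Kalai and Ligett [KKL09] convert approximation algorithms for linear objectives into online algorithms, and we use their result in Section 5.

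## 2 Preliminaries

There are $n$ scenarios. An order $\pi$ of the boxes costs $\mathrm{cost}_\pi(s)$ in scenario $s$. In the offline problem we are given weights $w_s\ge0$, and we compare with
$$\mathrm{OPT}=\min_\pi\sum_s w_s\,\mathrm{cost}_\pi(s).$$
In the online problem an adversary fixes scenarios $s_1,\dots,s_T$ in advance. In round $t$ the learner picks $\pi_t$ and then observes $s_t$. Its average **$\alpha$-approximate regret** is
$$\frac1T\Big(\mathbb E\sum_t \mathrm{cost}_{\pi_t}(s_t)-\alpha\min_\pi\sum_t \mathrm{cost}_\pi(s_t)\Big).$$

### 2.1 Problem Definitions

**MSSC with a coverage oracle.** Each box covers a set of scenarios, and every scenario is covered by some box. There may be exponentially many boxes. An order is a sequence of boxes, and $\mathrm{cost}_\pi(s)$ is the position of the first box that covers $s$. A *coverage oracle* takes an integer $k$ and nonnegative weights on the scenarios. In polynomial time it returns at most $k$ boxes that cover the maximum weight.

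**Minimum Latency.** The boxes form a set $V$, and $d$ is a metric on $V\cup\{r\}$. The searcher starts at $r$. Scenario $v\in V$ means that the prize is in box $v$, and $\mathrm{cost}_\pi(v)$ is the distance traveled along $\pi$ until $v$ is reached. We allow zero distances. We assume $d(r,v)>0$, since boxes at the root can be visited first for free.

### 2.2 Relaxations

We describe the relaxation for MSSC here, and its metric analogue in Section 4.1. Let $C_k\subseteq[0,1]^n$ be the convex hull of the indicator vectors of all sets of scenarios that can be covered by at most $k$ boxes. Subsets of such sets are included. The variable $x_{st}$ indicates that $s$ is first covered at time $t$. Let $\overline X$ be the set of $x\ge0$ with
$$\sum_{t=1}^n x_{st}=1\quad\text{for all }s,\qquad \Big(\sum_{a<t\le b}x_{st}\Big)_s\in C_{b-a}\quad\text{for all }0\le a<b\le n. \tag{Relaxation-W}$$
The fractional cost of scenario $s$ is $g^s(x)=\sum_t t\,x_{st}$.

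To see that this is a relaxation, take any order and delete the boxes that cover nothing new. No cost increases, and all costs are now at most $n$. The scenarios first covered at times in $(a,b]$ are covered by $b-a$ boxes.

The coverage oracle maximizes any linear function over $C_k$, after discarding the scenarios with negative coefficients. By the equivalence of optimization and separation [GLS88], we can then optimize linear functions over $\overline X$ in polynomial time. We can also write any point of $C_k$ as a convex combination of vertices. Calling the oracle on a vertex returns boxes that cover its set of scenarios.

## 3 Rounding with Overlapping Windows

Both results use the following schedule. It does not depend on the instance.

> **Algorithm 1: the random schedule.**
> 1. Draw $\xi$ uniformly from $[0,1)$ and set $\tau_j=3^{j+\xi}$ for $j\in\mathbb Z$.
> 2. Toss a fair coin to decide whether the even or the odd stages $j$ are *full*. The other stages are *short*.
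> 3. For a full stage set $\sigma_j=0$. For each short stage, independently, set $\sigma_j=\tau_{j-2}$ with probability $5/8$ and $\sigma_j=\tau_{j-3}$ otherwise.
> 4. The window of stage $j$ is $W_j=(\sigma_j,\tau_j]$.

Write $L_j=\tau_j-\sigma_j$ and $S_j=\sum_{i\le j}L_i$.

**Theorem 3.1.** *Let $\nu$ be a finitely supported probability distribution on $(0,\infty)$. Suppose that, given the schedule, each stage $j$ succeeds independently with probability $\nu(W_j)$. Let $J$ be the first stage that succeeds. Then*
$$\mathbb E[S_{J-1}+S_J]\le\rho\cdot\mathbb E_{t\sim\nu}[t].$$

*Proof.* Sufficiently early stages never succeed and sufficiently late full stages always do, so $J$ is well defined. Condition on $\xi$, and put
$$m_j=\nu((0,\tau_j]),\qquad u_j=1-m_j,\qquad y_j=\tfrac58m_{j-2}+\tfrac38m_{j-3}.$$

**Failure probabilities.** A full stage $j$ fails with probability $u_j$, and a short one with probability $u_j+y_j$. Given the coin, the stages are independent. Let $P_j$ and $Q_j$ be the probabilities of $J>j$ given that stage $j$ is short and full, respectively. Then
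$$Q_j=u_jP_{j-1},\qquad P_j=(u_j+y_j)Q_{j-1}. \tag{1}$$
Since $y_i\le m_{i-2}$, a short stage $i$ fails with probability at most $1-(m_i-m_{i-2})\le e^{-(m_i-m_{i-2})}$. The product of these bounds over $i=j,j-2,\dots$ is $e^{-m_j}$. Including one full stage as well gives
$$P_j\le u_{j-1}e^{-m_j},\qquad Q_j\le u_je^{-m_{j-1}}. \tag{2}$$

**The expected cost.** We have
$$S_{J-1}+S_J=\sum_jL_j\big(\mathbf 1\{J>j\}+\mathbf 1\{J>j-1\}\big).$$
Condition on the coin for a moment. The length $L_j$ is independent of the event $J>j-1$. Moreover, $L_j$ decreases with $\sigma_j$, while the failure probability of stage $j$ is nondecreasing in $\sigma_j$. Hence $\mathbb E[L_j\mathbf 1\{J>j\}]\le\mathbb E[L_j]\Pr[J>j]$, and the expected cost is at most
$$\sum_j\big(\mathbb EL_j+\mathbb EL_{j+1}\big)\Pr[J>j].$$
A short stage has $\mathbb EL_j=(1-\frac5{72}-\frac1{72})\tau_j=\frac{11}{12}\tau_j$. So the coefficient of $\Pr[J>j]$ is $\frac{47}{12}\tau_j$ if $j$ is short and $\frac{45}{12}\tau_j$ if $j$ is full. Averaging over the coin,
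$$\mathbb E[S_{J-1}+S_J\mid\xi]\le\frac1{24}\sum_j\tau_j(47P_j+45Q_j).$$
We now charge the loss of a short stage to the stage before it. By (1) and a shift of the index,
$$\sum_j\tau_jy_jQ_{j-1}=\sum_j3\tau_jy_{j+1}u_jP_{j-1}.$$
Substituting (1) therefore yields
$$\mathbb E[S_{J-1}+S_J\mid\xi]\le\frac1{24}\sum_j\tau_ju_jD_j,\qquad D_j=47Q_{j-1}+(45+141y_{j+1})P_{j-1}. \tag{3}$$

**We claim that $D_j\le92$.** Let $p=m_{j-1}$ and $z=m_{j-2}$, both in $[0,1]$. Then $141y_{j+1}=\frac{705}{8}p+\frac{423}{8}z\le92p+53z$. By (2),
$$D_j\le47(1-p)e^{-z}+e^{-p}(1-z)(45+92p+53z).$$
On $[0,1]$ we have $e^{-z}\le1-z/2$. Also,
$$(1-z)(45+92p+53z)\le45+92p+z(8-92p)\le45+92p+8z(1-p).$$
The terms that contain $z$ thus sum to at most $(8-\frac{47}2)z(1-p)\le0$. Finally,
$$45+92p\le(45+47p)(1+p)\le(45+47p)e^p.$$
It follows that $D_j\le47(1-p)+45+47p=92$.

**Averaging over $\xi$.** The substitution $t=3^{j+\xi}$ gives
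$$\mathbb E_\xi\sum_j\tau_ju_j=\frac1{\ln3}\int_0^\infty\nu((t,\infty))\,dt=\frac{\mathbb E_\nu[t]}{\ln3}.$$
The theorem follows from (3), because $92/(24\ln3)=\rho$. ∎

Our applications need windows with integer endpoints. Let
$$a_j=\lfloor\sigma_j\rfloor,\qquad b_j=\lfloor\tau_j\rfloor,\qquad R_j=\sum_{i\le j}(b_i-a_i).$$
The windows $W_j$ and $(a_j,b_j]$ contain the same integers, and they contain none when $j<0$. The next lemma says that rounding the endpoints only helps. Its proof is in Appendix A.

**Lemma 3.2.** *For every $j$ we have $R_j\le S_j$. For every random index $J\ge0$,*
$$\mathbb E[R_{J-1}+R_J]+1\le\mathbb E[S_{J-1}+S_J].$$

### 3.1 Applications to MSSC and Sum Coloring

Given $x\in\overline X$, set $x_{st}=0$ for $t>n$ and round as follows.

> **Algorithm 2: scenario-independent rounding for MSSC.** Draw the schedule. For $j=0,1,\dots$, up to the first full stage with $\tau_j\ge n$:
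> 1. Decompose the point $(\sum_{a_j<t\le b_j}x_{st})_s\in C_{b_j-a_j}$ into vertices, and sample one. Let $Z_j$ be the corresponding set of scenarios.
> 2. Take $b_j-a_j$ boxes that cover $Z_j$, padding with idle steps if needed. Open them in uniformly random order.

**Theorem 3.3.** *For every $x\in\overline X$ and every scenario $s$, the order $\pi$ of Algorithm 2 satisfies $\mathbb E[\mathrm{cost}_\pi(s)]\le\frac\rho2g^s(x)$. Hence MSSC with a coverage oracle has a randomized polynomial-time $\frac\rho2$-approximation.*

*Proof.* Let $\nu$ put mass $x_{st}$ on $t$, and say that stage $j$ succeeds if $s\in Z_j$. This is the experiment of Theorem 3.1, and $J\ge0$. Some box of stage $J$ covers $s$. Given the schedule and the sets $Z_j$, its expected position is
$$R_{J-1}+\frac{b_J-a_J+1}2=\frac{R_{J-1}+R_J+1}2.$$
Apply Lemma 3.2 and Theorem 3.1. Deleting idle steps and repeated boxes can only lower the cost. For the last claim, round a minimizer of $\sum_sw_sg^s(x)$. ∎

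In weighted sum coloring, we properly color a graph with positive integers and minimize the weighted sum of the colors. This is MSSC with the vertices as scenarios and the independent sets as boxes.

In an interval graph, a vertex set is $k$-colorable exactly when it meets every maximal clique at most $k$ times. The clique matrix has the consecutive-ones property, so it is totally unimodular. Linear programming therefore provides a coverage oracle.

**Corollary 3.4.** *Weighted sum coloring of interval graphs has a randomized polynomial-time $1.745$-approximation.*

## 4 Travel Cost Setting

We now prove our main result.

**Theorem 4.1.** *For every fixed $\varepsilon>0$, weighted Minimum Latency has a deterministic polynomial-time $(\rho+\varepsilon)$-approximation in arbitrary metrics.*

We use two known results. The first is that weighted Minimum Latency has a polynomial-time $\beta$-approximation for some constant $\beta$ (see [PS15, Sit21]). The second takes the place of the coverage oracle.

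**Theorem 4.2** ([CGRT03]; see also [CKP12]). *For every fixed $\varepsilon>0$ there is a polynomial-time algorithm with the following guarantee. Given a metric, a point $a$ and an integer $k$, it returns a tree that contains $a$ and at least $k$ points. The length of the tree is at most $1+\varepsilon$ times that of the shortest path from $a$ that visits $k$ points.*

This theorem is usually stated with both ends of the path prescribed. The form above follows by trying every second end.

The tree of a short window need not contain the root, and returning to the root could cancel what we saved. The next lemma lets us start and finish anywhere in a tree, at no extra cost on average.

**Lemma 4.3.** *Let $F$ be a tree of length $L$ that contains points $a$ and $b$. There are two walks from $a$ to $b$, each visiting all of $F$, whose average length is $2L$. For every point of $F$, the average of its first-visit times in the two walks is at most $L$.*

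*Proof.* Let $p$ be the length of the $a$–$b$ path in $F$. The first walk follows this path and makes a depth-first tour of every subtree hanging off it. Its length is $2L-p$.

The second walk goes from $a$ to $b$ along the path, runs the first walk backwards, and then goes to $b$ again. Its length is $2L+p$. A point visited at time $q$ in the first walk is visited at time $p+(2L-p-q)=2L-q$ in the second. ∎

### 4.1 A Bounded Time Horizon

We first treat costs that are truncated at a constant multiple of a time step $\Delta$. Write $w(V)=\sum_{v\in V}w_v$.

**Lemma 4.4.** *Fix $\varepsilon\in(0,\frac1{10}]$ and an integer $N\ge1$. Given an instance and $\Delta>0$, let $H=N\Delta$. In deterministic polynomial time we can find an order $\pi$ with*
$$\sum_vw_v\min\{\mathrm{cost}_\pi(v),H\}\le(1+\varepsilon)^2\rho\,\mathrm{OPT}+10\Delta\,w(V).$$

We begin by setting up the relaxation. Subdivide every edge of length at most $H$ in the complete graph on $V\cup\{r\}$ into equal pieces of length at most $\varepsilon\Delta$, and use shortest-path distances. This adds polynomially many points and preserves the original distances. Any walk from $r$ in the larger space can be shortcut to an order of $V$ without delaying a visited box. We place unvisited boxes last.

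Let $\pi^*$ be an optimal order. Follow it along the subdivided edges, and stop at its last box of cost at most $H$, or at $r$ if there is none. For $0\le i\le N$, the *anchor* $\gamma_i$ is the last point of this walk reached by time $i\Delta$. Thus $\gamma_0=r$. Define
$$\mathrm{slot}(v)=\min\{\lceil \mathrm{cost}_{\pi^*}(v)/\Delta\rceil,\ N+1\},\qquad V_{ab}=\{v:a<\mathrm{slot}(v)\le b\}.$$
The anchor $\gamma_a$ is either the end of the walk or is reached no earlier than $(a-\varepsilon)\Delta$. So for all $0\le a<b\le N$:

> $(*)$ Some path from $\gamma_a$ of length at most $(1+\varepsilon)(b-a)\Delta$ visits $\gamma_a,\dots,\gamma_b$ and all of $V_{ab}$.

The next lemma solves the metric version of (Relaxation-W). It is proved in Appendix B, using Theorem 4.2 and multiplicative weights.

**Lemma 4.5.** *Suppose we are given the anchors and a number $B\ge\sum_vw_v\,\mathrm{slot}(v)$. In deterministic polynomial time we can compute a probability vector $(x_{v1},\dots,x_{v,N+1})$ for each $v\in V$, and a list $\mathcal F_{ab}$ of trees for each $0\le a<b\le N$, such that:*

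1. *$\sum_vw_v\sum_ii\,x_{vi}\le B$.*
2. *Every tree in $\mathcal F_{ab}$ contains $\gamma_a,\dots,\gamma_b$ and has length at most $(1+\varepsilon)^2(b-a)\Delta$.*
3. *A uniformly random tree of $\mathcal F_{ab}$ contains $v$ with probability at least $\sum_{a<i\le b}x_{vi}-1/N^2$.*

> **Algorithm 3: rounding with travel costs.** Draw the schedule. Execute, in order, the stages $j\ge0$ with $\tau_j<N+1$:
> 1. Independently draw a uniformly random tree $F_j$ from $\mathcal F_{a_jb_j}$.
> 2. Traverse $F_j$ from $\gamma_{b_{j-1}}$ to $\gamma_{b_j}$ by one of the two walks of Lemma 4.3, chosen with a fair coin.

This is well defined. We have $a_j<b_j\le N$ and $a_j\le b_{j-1}\le b_j$, so $F_j$ contains both anchors. Since $b_{-1}=0$, the walk starts at $r$. At most $N$ stages are executed.

*Proof of Lemma 4.4.* First suppose that we know the anchors. Suppose also that we know the least multiple $B$ of $w(V)$ that is at least $\sum_vw_v\,\mathrm{slot}(v)$. Then
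$$\Delta B\le\mathrm{OPT}+2\Delta\,w(V).$$

Fix $v$. Let $\nu$ put mass $x_{vi}$ on $i$, and let $Y$ be the time at which Algorithm 3 first visits $v$, or $\infty$ if it never does.

We couple the trees with the experiment of Theorem 3.1, independently across stages given the schedule. By property 3, we can arrange that in each executed stage, the event "the stage succeeds but $v\notin F_j$" has probability at most $1/N^2$. Call the run *bad* if any of these events occurs. A run is bad with probability at most $1/N$, so bad runs contribute at most $H/N=\Delta$ to $\mathbb E\min\{Y,H\}$.

In a run that is not bad there are two cases.

- **Stage $J$ is executed.** Then $v\in F_J$. Average over the traversal coins. By Lemma 4.3, property 2 and Lemma 3.2, the mean of $Y$ is at most
$$2\sum_{0\le j<J}\mathrm{length}(F_j)+\mathrm{length}(F_J)\le(1+\varepsilon)^2\Delta(R_{J-1}+R_J)\le(1+\varepsilon)^2\Delta(S_{J-1}+S_J).$$
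- **Stage $J$ is not executed.** Since $J\ge0$, we have $\tau_J\ge N+1$. One of the stages $J-1$ and $J$ is full, and $\sigma_J\le\tau_{J-1}$, so $S_J\ge L_{J-1}+L_J\ge\tau_J$. Hence $H\le\Delta S_J$.

Theorem 3.1 now gives
$$\mathbb E\min\{Y,H\}\le(1+\varepsilon)^2\rho\,\Delta\sum_ii\,x_{vi}+\Delta.$$
Multiply by $w_v$, sum over $v$, and use property 1. Since $2(1+\varepsilon)^2\rho+1<10$, the claimed bound holds in expectation.

It remains to remove the assumptions and the randomness. As $N$ is fixed, there are polynomially many choices of the anchors, and at most $N+1$ choices of $B$. For each choice, an outcome of Algorithm 3 is determined by at most $N$ integer windows, with one listed tree and one coin for each. So there are polynomially many outcomes. We try them all, skip the choices for which the procedure of Lemma 4.5 fails, and return the best order found. ∎

### 4.2 Removing the Bound on the Horizon

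*Proof of Theorem 4.1.* It suffices to achieve the factor $\rho+O(\varepsilon)$ when $1/\varepsilon\ge10$ is an integer. Let $q=1/\varepsilon^2$, and compute a $\beta$-approximate order $\pi^0$. For a shift $k\in\{0,\dots,q-1\}$ and $i\in\mathbb Z$, define
$$A_i=2^{qi+k},\qquad V_i=\{v:A_i\le \mathrm{cost}_{\pi^0}(v)<A_{i+1}\},\qquad \Gamma=\sum_iA_i\,w(V_i).$$
Fix $v$. As $k$ varies, the value $A_i$ for the group of $v$ runs through $q$ distinct powers of two, each at most $\mathrm{cost}_{\pi^0}(v)$. They sum to at most $2\,\mathrm{cost}_{\pi^0}(v)$. The best shift therefore has
$$\Gamma\le2\beta\varepsilon^2\,\mathrm{OPT},$$
and we use that shift.

Let $\mathrm{OPT}_i$ be the optimum of the instance restricted to $V_i$. Shortcutting an optimal order shows that $\sum_i\mathrm{OPT}_i\le\mathrm{OPT}$. For each nonempty $V_i$, apply Lemma 4.4 with $\Delta=A_i$ and $N=2^q/\varepsilon$. The horizon is then $H_i=A_{i+1}/\varepsilon$. Turn the resulting order $\pi_i$ into a closed walk as follows.

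1. Follow $\pi_i$ through its last box of cost at most $H_i$, and return to $r$.
2. Visit $V_i$ in the order of $\pi^0$, and return to $r$.

Every box of $V_i$ is within distance $A_{i+1}$ of $r$, and visiting $V_i$ in the order of $\pi^0$ takes at most $A_{i+1}$. So the closed walk has length at most $H_i+3A_{i+1}\le2A_{i+1}/\varepsilon$. A box missed in step 1 is reached by time $H_i+2A_{i+1}=(1+2\varepsilon)H_i$. Thus every $v\in V_i$ is reached by time $(1+2\varepsilon)\min\{\mathrm{cost}_{\pi_i}(v),H_i\}$.

Run the closed walks in increasing order of $i$. Those before $V_i$ have total length at most $\sum_{i'<i}2A_{i'+1}/\varepsilon\le4A_i/\varepsilon$. The total weighted cost is therefore at most
$$(1+2\varepsilon)\big((1+\varepsilon)^2\rho\,\mathrm{OPT}+10\Gamma\big)+\frac{4\Gamma}\varepsilon=(\rho+O(\varepsilon))\,\mathrm{OPT}.\qquad∎$$

**Corollary 4.6.** *Theorem 4.1 also holds when opening box $v$ has an additional cost $c_v\ge0$.*

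*Proof.* Put $c_r=0$ and $d'(u,v)=d(u,v)+(c_u+c_v)/2$ for $u\ne v$. This is a metric. In any order, the travel and opening cost of scenario $v$ equals its latency under $d'$ plus $c_v/2$. The last term is nonnegative and does not depend on the order. ∎

## 5 Online Setting

Both guarantees carry over to adversarial sequences through known reductions.

**Corollary 5.1.** *There are polynomial-time online algorithms with*

- *$\frac\rho2$-approximate regret $O(n^{3/2}/\sqrt T)$ for **MSSC with a coverage oracle**;*
- *$(\rho+\varepsilon)$-approximate regret $O(\Lambda\sqrt{n/T})$ for **search with travel and opening costs**, where $\Lambda$ bounds all values $\mathrm{cost}_\pi(v)$.*

*The second bound also holds with bandit feedback, where only the opened boxes are observed.*

*Proof.* For MSSC we use the framework of [GT22]. The relaxed loss is linear in the vector $(g^s(x))_s\in[1,n]^n$, and the cost vectors are standard basis vectors. The decision set has $\ell_1$-diameter at most $n^2$, and losses are at most $n$. Follow the Perturbed Leader [KV05] therefore has total regret $O(\sqrt{n^2\cdot n\cdot T})$, and it needs only linear optimization over $\overline X$. We round each of its decisions with Algorithm 2. By Theorem 3.3 this loses a factor of at most $\rho/2$ in every scenario.

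For travel costs we use the following theorem of [KKL09]. Consider a linear minimization problem with nonnegative costs, decision vectors of Euclidean norm at most $R$, and cost vectors of norm at most $W$. Any $\alpha$-approximation algorithm for it yields an efficient online algorithm with average $\alpha$-approximate regret $O(\alpha RW/\sqrt T)$. We take the decision vectors $(\mathrm{cost}_\pi(v))_v$, so that $R\le\Lambda\sqrt n$ and $W=1$, and apply Corollary 4.6.

Finally, the search ends at the prize, so the opened boxes reveal the scenario. ∎

## A Proofs from Section 3

*Proof of Lemma 3.2.* Write $\{t\}=t-\lfloor t\rfloor$, so that
$$S_j-R_j=\sum_{i\le j}\big(\{\tau_i\}-\{\sigma_i\}\big).$$
Each nonzero $\sigma_i$ is $\tau_{i-2}$ or $\tau_{i-3}$. Short stages are at least two apart, so no two of them have the same left endpoint. Each negative term therefore cancels a different positive term of the sum.

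Call $i$ *free* if $\tau_i$ is not the left endpoint of any window. Then
$$S_j-R_j\ge\sum_{i\le j,\ i\text{ free}}\{\tau_i\}\ge0.$$
This is the first claim. Since $J\ge0$, and $\tau_i<1$ for $i<0$, we also get
$$(S_{J-1}-R_{J-1})+(S_J-R_J)\ge2\sum_{i<0,\ i\text{ free}}\tau_i+\mathbf 1\{0\text{ is free}\}\,\{\tau_0\}.$$

If stage $i$ is short, then $\tau_i$ is used by stage $i+2$ with probability $5/8$. If stage $i$ is full, then $\tau_i$ is used by stage $i+3$ with probability $3/8$. So, given $\xi$, every index is free with probability $1/2$. The right side therefore has expectation
$$\frac1{\ln3}\Big(1+\frac12\int_1^3\frac{\{t\}}t\,dt\Big)\ge\frac{7/6}{\ln3}>1.\qquad∎$$

## B Proofs from Section 4

*Proof of Lemma 4.5.* Let $\delta=1/N^2$. Let $X_B$ be the polytope of all $x$ whose rows are probability vectors and which satisfy property 1. It contains the point $x^*$ given by $x^*_{vi}=\mathbf 1\{\mathrm{slot}(v)=i\}$.

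Call a tree *admissible* for $(a,b)$ if it satisfies property 2. For $x\in X_B$ and admissible trees $F_{ab}$, define
$$e_{vab}=\sum_{a<i\le b}x_{vi}-\mathbf 1\{v\in F_{ab}\}\in[-1,1].$$
We show that, for any probability vector $\lambda=(\lambda_{vab})$, we can find such an $x$ and such trees with $\sum\lambda_{vab}e_{vab}\le\delta/2$.

**Choosing $x$.** Minimize $\sum\lambda_{vab}\sum_{a<i\le b}x_{vi}$ over $X_B$ by linear programming. Since $x^*$ is feasible, the minimum is at most $\sum_{a<b}\sum_{v\in V_{ab}}\lambda_{vab}$.

**Choosing $F_{ab}$.** Let $M=2|V|N^2/\delta$, and let $h$ be the number of distinct points among $\gamma_a,\dots,\gamma_b$. Build a metric that has $\lfloor M\lambda_{vab}\rfloor$ *ordinary* copies of each $v\in V$ and $M+1$ *special* copies of each of these $h$ anchors. There are at most $M$ ordinary copies in total. By $(*)$, some path from $\gamma_a$ of length at most $(1+\varepsilon)(b-a)\Delta$ visits
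$$k^*=h(M+1)+\sum_{v\in V_{ab}}\lfloor M\lambda_{vab}\rfloor$$
copies.

Run the algorithm of Theorem 4.2 for every $k$. Among the returned trees of length at most $(1+\varepsilon)^2(b-a)\Delta$, keep one with the most copies. It has at least $k^*$ of them.

A tree that misses an anchor has at most $(h-1)(M+1)+M<k^*$ copies, so our tree contains every anchor. It also has at least $k^*-h(M+1)$ ordinary copies. Identifying the copies of each point and deleting redundant edges gives an admissible tree $F_{ab}$ with
$$\sum_{v\in V\cap F_{ab}}\lambda_{vab}\ge\sum_{v\in V_{ab}}\lambda_{vab}-\frac{|V|}M.$$
There are at most $N^2$ windows, so $\sum\lambda_{vab}e_{vab}\le N^2|V|/M=\delta/2$.

**Averaging.** Run multiplicative weights [AHK12] with one expert for each triple $(v,a,b)$ and gains $e_{vab}$, answering each distribution $\lambda$ as above. After $O(\delta^{-2}\log(2|V|N^2))$ iterations, every expert's average gain exceeds the algorithm's average gain by at most $\delta/2$. So the average of every $e_{vab}$ is at most $\delta$.

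Output the average of the points $x$, and let $\mathcal F_{ab}$ be the list of all trees chosen for $(a,b)$. Property 1 follows from the convexity of $X_B$, property 2 from admissibility, and property 3 from the bound on the average of $e_{vab}$. ∎
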